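# CONVEX MINIMIZATION WITH A SUBLINEAR NUMBER OF GRADIENTS WHEN THE HESSIAN DIAGONAL IS A GOOD PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diagonal-augmented methods recompute the Hessian diagonal at every iterate, on the premise that it describes the local curvature. We study how much this premise lowers the cost of optimization. Let $f$ be a smooth, strongly convex function of $p$ variables. Suppose that at each point its Hessian is within a factor $\kappa$ of a diagonal matrix, which may change arbitrarily from point to point. We give a randomized method that minimizes $f$ with $\tilde O(\kappa^{3/2}p^{5/6})$ function and gradient evaluations. The accuracy and the ordinary condition number enter only through logarithms. Without the hypothesis, such a guarantee requires a number of evaluations nearly linear in $p$. With another setting of one parameter, the method uses $\tilde O(\kappa^{3/2}\sqrt p)$ rounds of parallel evaluations. We prove that $\sqrt p$ rounds is optimal up to logarithms already for $\kappa=3\log^2p$, even for methods that receive the full Hessian.

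**Index Terms**— Partial Hessian information, diagonal preconditioning, oracle complexity, parallel optimization

## 1. INTRODUCTION

Many learning problems require the minimizer of a $\mu$-strongly convex function $f:\mathbb R^p\to\mathbb R$ with $L$-Lipschitz gradient,

$$x^*:=\operatorname*{argmin}_x f(x).\tag{1}$$

The accelerated gradient method reduces the error by a factor $\epsilon$ in $O(\sqrt{L/\mu}\log(1/\epsilon))$ iterations [2], which is slow for ill-conditioned problems. Methods that learn the geometry of $f$ pay in the dimension instead. Cutting-plane methods need $\tilde O(p)$ gradients, where $\tilde O$ hides powers of $\log(pL/(\mu\epsilon))$ [3]. This is optimal up to logarithms, even for randomized methods on quadratics [4]. The global bounds for BFGS in [5] also contain a term linear in $p$.

A diagonal matrix is a much cheaper description of the geometry, and the Hessian diagonal has long been used for this purpose [6, 7]. Mokhtari and Ingber [1] insert it into every BFGS update. In their experiments the resulting DA-BFGS method beats BFGS preconditioned once by the initial diagonal. Their guarantees, a global linear rate and a local superlinear rate, do not quantify the benefit of a diagonal that moves with the iterate.

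The closest theory concerns one *fixed* diagonal preconditioner. It can be computed for matrices [8, 9] and searched for with gradients [10, 11]. Moving preconditioners have been analyzed when the Hessian is stable over a step [12]. We assume neither of these properties. We only require that for each $x$ there is a positive diagonal matrix $S(x)$ with

$$S(x)\preceq\nabla^2f(x)\preceq\kappa S(x).\tag{2}$$

In this paper we develop a method called Smoothed Diagonal Scaling (SDS). Under (2), for any integer $1\le m\le p$, it solves (1) with

$$\tilde O\big(\kappa^{3/2}m\sqrt p\big)\ \text{rounds},\qquad \tilde O\big(\kappa^{3/2}(m^2\sqrt p+p/m)\big)\ \text{evaluations}.\tag{3}$$

An evaluation returns $f$ and $\nabla f$ at one point, and a round is a batch of evaluations made in parallel. The choice $m=\lceil p^{1/6}\rceil$ gives $\tilde O(\kappa^{3/2}p^{5/6})$ evaluations. To our knowledge, this is the first bound for the class (2) that is sublinear in $p$ and polylogarithmic in $L/\mu$. The choice $m=1$ gives $\tilde O(\kappa^{3/2}\sqrt p)$ rounds, and we prove a lower bound with the same power of $p$.

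Section 2 discusses condition (2), and Section 3 defines SDS. Section 4 states the upper and lower bounds. Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2. DIAGONAL SCALING

Let $D(x)$ be the diagonal part of $\nabla^2f(x)$. If $D(x)^{-1/2}\nabla^2f(x)D(x)^{-1/2}$ has condition number at most $\kappa$, then (2) holds with a multiple of $D(x)$. Conversely, (2) gives $S\preceq D\preceq\kappa S$, so this condition number is at most $\kappa^2$, as noted in [8]. Thus (2) says that the diagonal used by DA-BFGS is a good preconditioner at every point.

Condition (2) gives no distance over which $D(x)$ stays valid. The curvature in one coordinate may change abruptly, and it may depend on all the other coordinates. We therefore use an integrated form of (2). Every secant pair $s=x'-x$, $y=\nabla f(x')-\nabla f(x)$ satisfies

$$\sum_{i=1}^p|s_iy_i|\le\sqrt\kappa\,s^Ty.\tag{4}$$

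This is a coordinatewise analogue of $\delta$-monotonicity [13]. It implies that sublevel sets contain large axis-parallel boxes (Lemma 1). SDS needs nothing else from (2), and it never evaluates $D(x)$.

Throughout, products, quotients, absolute values, logarithms and inequalities of vectors are componentwise. The norm is Euclidean.

## 3. MAIN RESULT

SDS runs in stages. A stage receives a point $x_0$ and a bound $\Delta\ge f(x_0)-f(x^*)$, and tries to halve the bound.

Put $n=2p$. For $w=(w^+,w^-)\in\mathbb R^n$, define

$$g(w):=f(x_0+w^+-w^-).$$

We keep $w$ positive, so that it serves both as the iterate and as the vector of coordinate scales.

Let $C_1$ be a large absolute constant, and let $C_0$ be a sufficiently large integer depending only on $C_1$. The parameters are

$$\Lambda=C_0+\lceil\log(pL/\mu)\rceil,\qquad \delta=\frac1{4\sqrt\kappa},\qquad \gamma=\frac{\delta}{320},\qquad J=m\Lambda^2,$$

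$$h=\frac{\gamma}{2J},\qquad d=\frac{\delta h}{8\Lambda},\qquad \rho=\frac{\gamma d}{4\Lambda},\qquad A=4\Lambda^2,$$

$$\tau=\frac{\Delta}{64n(A+2)^2},\qquad \lambda=\frac{4\tau\sqrt n}{\rho},\qquad w_{\rm in}=\sqrt{\frac{\Delta}{pL}},\qquad z_{\min}=e^{-\Lambda^2}w_{\rm in}.$$

**Smoothing.** Draw an integer $j\in[-J,J]$ with probability $\pi_j\propto e^{-|j|/m}$. Independently, draw $n$ independent standard normal variables $Z_i$ and clip each to $[-\Lambda,\Lambda]$. Set

$$\omega_i=(1\pm jh)\,e^{dZ_i}/\,\mathbb E e^{dZ_i},$$

with the plus sign for $i\le p$ and the minus sign otherwise. For $v>0$ and $c\in\{1,\dots,6\}$, define

$$F(v):=\mathbb E\,g(v\omega),\qquad G^c(v):=\mathbb E\big[\nabla g(v\omega)+c\gamma|\nabla g(v\omega)|\big].$$

The vector $G^c$ is an averaged gradient with an upward bias. The bias will absorb the sampling error separately in each coordinate.

**Estimation.** Put $\sigma=v^++v^-$. For integers $j$, let

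$$\phi_j=f(x_0+v^+-v^-+jh\sigma),\qquad b_j=\phi_{j+1}-3\phi_{j-1}+2\phi_{j-2}.$$

Strong convexity gives $b_j>0$. For each $|j|\le J$, draw

$$N_j=\lceil\pi_jb_j/(\tau\sqrt n)\rceil$$

independent copies of $\omega$ conditioned on that value of $j$. Average $\nabla g(v\omega)+c\gamma|\nabla g(v\omega)|$ over these copies, and combine the averages with weights $\pi_j$. The result $\widehat G^c(v)$ is an unbiased estimate of $G^c(v)$.

The saving over $p$ evaluations comes from this estimator. Under (2), the numbers $b_j$, measured along a single line, bound the variation of all partial derivatives near that line.

> **Algorithm 1** One stage of SDS
>
> Set $w=z=w_{\rm in}\mathbf 1$ and $\Gamma=1$. While $\Gamma<e^{2\Lambda}$, repeat:
>
> 1. Set $\alpha=\rho/(4\|\mathbf 1+z/w\|)$ and $v=w/(1+\alpha)$.
> 2. Compute independent estimates $\widehat G^3(v)$ and $\widehat G^5(v)$.
> 3. *Coordinate step.* If $w_i\widehat G^3_i\le-\lambda/4$ for some $i$, multiply one such $w_i$ by $1+\rho/2$.
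> 4. *Full step.* Otherwise set, in this order and for all $i$,
> $$l_i=\max\{-1,\ \alpha w_i\widehat G^5_i/\tau\},\qquad z_i\leftarrow\max\{z_{\min},\ z_ie^{A\alpha-l_i}\},$$
> $$w\leftarrow v+\alpha z,\qquad \Gamma\leftarrow(1+\alpha/2)\Gamma.$$
>
> Return $x_0+w^+-w^-$.

The stage is abandoned, and returns $x_0$, if it would exceed $K_1$ iterations or $K_2$ evaluations, where

$$K_1=\lceil C_1\Lambda^5\sqrt n/\rho\rceil,\qquad K_2=C_1K_1\big(J+\Lambda^5\sqrt n/m^2\big).$$

For accuracy $\epsilon$ and failure probability $\vartheta$, SDS starts with $\Delta=\|\nabla f(x_0)\|^2/(2\mu)$ and sets $M=\lceil\log_2(L/(\mu\epsilon))\rceil$. It then repeats the following $M$ times: run Algorithm 1 independently $\lceil\log_2(M/\vartheta)\rceil$ times, replace $x_0$ by the best output, and halve $\Delta$.

Several ingredients are known. The splitting $w^+-w^-$ and the exponential update come from [14]. The coupling of $z$ and $w$ follows [15, 16], and the choice between two kinds of step resembles potential reduction [17]. The stability of Gaussian averages on small balls is used for parallel optimization in [18, 19]. The estimator is related to the fact that a convex function is nearly linear near a random point [20].

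## 4. CONVERGENCE ANALYSIS

We work under two assumptions.

**Assumption 1** *The function $f$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$.*

**Assumption 2** *Condition (2) holds for all $x$.*

The method knows $\mu$, $L$ and $\kappa$. We may take $\kappa\le L/\mu$, since $S=\mu I$ satisfies (2) with that constant. In Lemmas 1–5 both assumptions are in force, and we normalize $f(x^*)=0$.

The first lemma converts (2) into a statement about boxes.

**Lemma 1** *Fix $x$ and let $B(s)=f(x+s)-f(x)-\nabla f(x)^Ts$. If $|s'-s|\le\delta|s|$, then $B(s')\le B(2s)$.*

Applied at $x^*$, it gives a target that tolerates the bias in $G^5$. Let

$$u^*=\tfrac{63}{64}\big((x^*-x_0)_+,\ (x_0-x^*)_+\big).$$

**Lemma 2** *Put $c_{u^*}=\Delta/32$ and $c_0=\Delta$. For $u\in\{u^*,0\}$ and every $v>0$,*

$$\langle G^5(v),u\rangle-\langle\nabla F(v),v\rangle\le c_u-F(v).$$

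The next lemma shows that a biased gradient remains an upper bound on $\nabla F$ throughout a step.

**Lemma 3** *If $\|\log w-\log v\|\le\rho$, then $F(w)\le2F(v)$ and, for every $i$,*

$$\partial_iF(w)\le G_i^2(v)+e^{-\Lambda^2/3}F(v)/v_i.$$

We also need the accuracy and the cost of the estimator.

**Lemma 4** *Let $c\in\{3,5\}$. For $0\le t\le16\Lambda^2v_i/\lambda$,*

$$\mathbb Ee^{t\widehat G_i^c(v)}\le e^{tG_i^{c+1}(v)},\qquad \mathbb Ee^{-t\widehat G_i^c(v)}\le e^{-tG_i^{c-1}(v)}.$$

*The estimate takes two rounds and $O(J+F(v)/(m^2\tau\sqrt n))$ evaluations.*

Call an iteration *accurate* if, for all $i$,

$$w_iG_i^2-\lambda/8\le w_i\widehat G_i^3\le w_iG_i^4+\lambda/8.\tag{5}$$

Lemma 4 with $t=8\Lambda^2w_i/\lambda$ and Markov's inequality show that (5) fails with probability at most $2ne^{-\Lambda^2}$.

To measure progress, let $\mathrm{KL}(a,b)=a\log(a/b)-a+b\ge0$, and define

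$$V_u=F(w)+\tau\sum_{i=1}^n\frac{\mathrm{KL}(u_i,z_i)}{w_i},\qquad V=V_{u^*},\qquad U=V_0.$$

The potential $V$ bounds the final error, while $U$ bounds the work. Primes denote values after an iteration.

**Lemma 5** *Condition on the past and on a value of $\widehat G^3$ satisfying (5). Let $\bar\alpha=\alpha$ for a full step and $\bar\alpha=0$ for a coordinate step. With $\mathcal E=e^{-\Lambda^2/4}(U+\Delta)$,*

$$(1+\bar\alpha/2)\,\mathbb EV'\le V+\bar\alpha\Delta/16+\mathcal E,\tag{6}$$

$$\mathbb EU'\le U+2\bar\alpha\Delta-\tau\rho\sqrt n/256+\mathcal E.\tag{7}$$

Summing these inequalities gives the main theorem.

**Theorem 1** *Suppose Assumptions 1 and 2 hold. Let $1\le m\le p$ be an integer and let $\epsilon,\vartheta\in(0,1)$. From any $x_0$, with probability at least $1-\vartheta$, SDS returns $x$ with*

$$f(x)-f(x^*)\le\epsilon\,(f(x_0)-f(x^*)).$$

*Its cost always satisfies (3), where $\tilde O$ hides a fixed power of $\log(2pL/(\mu\epsilon\vartheta))$. It uses $O(p)$ further operations per evaluation. In particular, $\tilde O(\kappa^{3/2}p^{5/6})$ evaluations suffice. Alternatively, $\tilde O(\kappa^{3/2}\sqrt p)$ rounds and $\tilde O(\kappa^{3/2}p)$ evaluations suffice.*

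Here an exponential or a normal draw counts as one operation. The next theorem shows that the power of $p$ in the number of rounds cannot be improved.

**Theorem 2** *Let $p$ be sufficiently large, $4\le r\le\log p$ and $Q\ge1$. Put*

$$q=\lceil\log_2(4pQ)\rceil,\qquad T=\big\lfloor p^{1/2-1/r}/(8\sqrt q)\big\rfloor.$$

*Consider any randomized method that makes fewer than $T$ rounds of at most $Q$ queries to $(f,\nabla f,\nabla^2f)$. There is an $f$ satisfying Assumptions 1 and 2, with $\mu=p^{-3}$, $L=9r^2$ and $\kappa=3r^2$, for which its output $x$ obeys*

$$f(x)-f(x^*)\ge\tfrac1{13}\,p^{-2/r}\,(f(0)-f(x^*))$$

*with probability at least $3/4$.*

For $r=\log p$, the factor on the right exceeds $1/100$. Hence, for $\kappa=3\log^2p$, $L/\mu\le p^4$, $\epsilon=1/100$ and polynomially many queries, the optimal number of rounds is $\tilde\Theta(\sqrt p)$. This is so whether the oracle returns gradients only, Hessian diagonals as well, or full Hessians. The lower bound therefore covers both DA-BFGS and Newton's method. For large constant $\kappa$ and inverse-polynomial accuracy, it reads $p^{1/2-O(1/\sqrt\kappa)}$.

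## 5. APPLICATIONS

### 5.1. Objectives with moving scales

Condition (2) is preserved by sums, translations, diagonal changes of variables, and the addition of separable convex terms. As an example, let $\Sigma=1+\sum_ix_i^4$. Then

$$\nabla^2\sqrt\Sigma=\Sigma^{-1/2}\big(6\operatorname{Diag}(x^2)-4x^3(x^3)^T/\Sigma\big).$$

By Cauchy–Schwarz, this matrix lies between $2$ and $6$ times $\Sigma^{-1/2}\operatorname{Diag}(x^2)$. The location problem

$$f(x)=\frac\mu2\|x\|^2+\frac1N\sum_{k=1}^N\sqrt{1+\|W_k(x-a_k)\|_4^4}$$

therefore has $\kappa=3$ for all diagonal matrices $W_k$, all centers $a_k$ and all $\mu>0$.

A fixed preconditioner cannot capture this. For $N=1$, $W_1=I$ and $a_1=0$, the first diagonal entry of the Hessian is $\mu$ at the origin and exceeds $1$ at the first unit vector.

### 5.2. Logistic regression and factorization machines

In the logistic regression problem of [1], and in its factorization machine subproblem for one latent vector, an evaluation on $N$ samples costs $O(Np)$. Suppose the objective has a ridge term and

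$$\|D^{-1/2}(\nabla^2f-D)D^{-1/2}\|\le\theta<1\quad\text{at every point}.$$

Then $\kappa\le(1+\theta)/(1-\theta)$. For fixed $\theta$, SDS solves the problem in $\tilde O(Np^{11/6})$ operations. This is asymptotically less than the $Np^2$ operations needed to form one Hessian in the usual way. The hypothesis is a real restriction on the data. The constants and logarithmic factors in SDS are also large, and we make no claim about its practical speed.

## 6. CONCLUSIONS

A Hessian diagonal that is a good preconditioner at each point lowers the dimension dependence of high-accuracy convex minimization, however quickly that diagonal varies. For polylogarithmic $\kappa$, the number of evaluations falls from about $p$ to $\tilde O(p^{5/6})$, and the optimal exponent of $p$ in the number of rounds is $1/2$. We have not determined the optimal total number of evaluations. Theorems 1 and 2 place its exponent between $1/2$ and $5/6$.

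## APPENDIX

### A. Proof of (4) and Lemmas 1 and 2

Let $H=\nabla^2f(x)$ and $S=S(x)$. Since $S\preceq H$ and $S^{-1}\preceq\kappa H^{-1}$,

$$\sum_i|s_i(Hs)_i|\le(s^TSs)^{1/2}(s^THS^{-1}Hs)^{1/2}\le\sqrt\kappa\,s^THs.$$

Integrating along the segment from $x$ to $x'$ gives (4).

For Lemma 1, write $s_i'=c_is_i$ with $|c_i-1|\le\delta$, so that $|\log c_i|\le2\delta$. The path $s_i(t)=2s_i(c_i/2)^t$, $0\le t\le1$, joins $2s$ to $s'$. By (4),

$$\frac{d}{dt}B(s(t))=\sum_is_i(t)\,\partial_iB\,(\log c_i-\log2)\le\big(\tfrac12-\log2\big)\,s(t)^T\nabla B\le0.$$

For Lemma 2, let $|\varsigma|\le5\gamma\mathbf 1=(\delta/64)\mathbf 1$ and $s=(x_0-x^*)/64$. Then $g(u^*(\mathbf 1+\varsigma))=f(x^*+s')$ for some $s'$ with $|s'-s|\le\delta|s|$. Lemma 1 at $x^*$ and convexity bound this value by $f(x^*+2s)\le\Delta/32$. Thus $g(u(\mathbf 1+\varsigma))\le c_u$ for both choices of $u$.

Take $y=v\omega$ and $\varsigma=5\gamma\operatorname{sign}\nabla g(y)$. Convexity gives

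$$g(y)+\langle\nabla g(y)+5\gamma|\nabla g(y)|,u\rangle-\langle\nabla g(y),y\rangle\le c_u.$$

Taking expectations proves the lemma. ∎

### B. Proof of Lemma 3

We first record some elementary bounds. The definitions give $\mathbb E\omega=\mathbf 1$ and

$$|\omega_i-(1\pm jh)|\le4d\Lambda=\delta h/2,\qquad|\omega_i-1|\le\gamma.\tag{8}$$

The law of $j$ is symmetric, and $\Pr(j\ne0)\ge1/3$. Jensen's inequality and strong convexity yield

$$F(v)\ge\sum_{|j|\le J}\pi_j\phi_j\ge g(v)+\mu h^2\|\sigma\|^2/6.\tag{9}$$

Since $f\ge0$, we have $\|\nabla f\|^2\le2Lf$ and $f(x+s)\le2f(x)+L\|s\|^2$. Also $n$, $L/\mu$, $J$, $1/h$ and $1/\rho$ are all $e^{O(\Lambda)}$. Hence, for $0\le y\le2v$ and all integers $j$,

$$g(y)+v_i|\partial_ig(y)|\le e^{O(\Lambda)}F(v),\qquad\phi_j\le e^{O(\Lambda)}(1+j^2)F(v).\tag{10}$$

Without clipping, replacing $v$ by $w$ shifts $Z$ by a vector $s$ with $\|s\|\le\rho/d=\gamma/(4\Lambda)$. Under either law, the log-likelihood ratio is normal with mean $\pm\|s\|^2/2$ and variance $\|s\|^2$. Its absolute value exceeds $\gamma/2$ with probability at most $2e^{-\Lambda^2/2}$. Clipping changes $Z$ with probability at most $2ne^{-\Lambda^2/2}$.

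Both $v\omega$ and $w\omega$ lie in the box $[0,2v]$. So, for any bounded $\psi\ge0$ on this box, extended by zero,

$$\mathbb E\psi(w\omega)\le e^{\gamma/2}\,\mathbb E\psi(v\omega)+8ne^{-\Lambda^2/2}\sup\psi.\tag{11}$$

The same inequality holds with $v\omega$ and $w\omega$ interchanged. Taking $\psi=g$ and using (10) gives $F(w)\le2F(v)$.

By (8), $\partial_iF(w)\le G_i^1(w)$. Apply (11) to the positive part of $\partial_ig$, and its reverse to the negative part. The second claim now follows from (10) and

$$(1+\gamma)e^{\gamma/2}\le1+2\gamma,\qquad(1-\gamma)e^{-\gamma/2}\ge1-2\gamma.\qquad∎$$

### C. Proof of Lemma 4

Fix $j$. Let $B$ be the function of Lemma 1 at the base point $x_0+v^+-v^-+(j-1)h\sigma$. By convexity, the derivative of $f$ there in direction $h\sigma$ is at least $\phi_{j-1}-\phi_{j-2}$. Thus $B(2h\sigma)\le b_j$, and Lemma 1 gives

$$0\le B(s)\le b_j\quad\text{whenever }|s-h\sigma|\le\delta h\sigma.$$

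By (8), every sample with index $j$ satisfies $|s-h\sigma|\le\delta h\sigma/2$. From such a point, each coordinate $k$ can move by $\pm\delta h\sigma_k/2$ within the box. Convexity then gives

$$|\partial_kB(s)|\le2b_j/(\delta h\sigma_k).$$

Consequently, $\widehat G_i^c$ is a sum of independent terms $X$, each confined to an interval of length at most

$$\frac{\pi_j}{N_j}\cdot\frac{4(1+5\gamma)b_j}{\delta hv_i}\le\frac{4(1+5\gamma)\tau\sqrt n}{\delta hv_i}=\frac{(1+5\gamma)\gamma\lambda}{32\Lambda^2v_i}=:R.$$

We have $\operatorname{Var}X=\mathbb E[X(X-\mathbb EX)]\le R\,\mathbb E|X|$, and $\sum\mathbb E|X|\le(1+5\gamma)\mathbb E|\partial_ig(v\omega)|$. Since $tR\le1$, the bound $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\log\mathbb Ee^{\pm t(\widehat G_i^c-G_i^c)}\le t^2R(1+5\gamma)\,\mathbb E|\partial_ig(v\omega)|\le t\gamma\,\mathbb E|\partial_ig(v\omega)|.$$

This proves both moment bounds.

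For the cost, extend $\pi_j=\pi_0e^{-|j|/m}$ to all integers. Put $e_j=\phi_{j+1}-2\phi_j+\phi_{j-1}\ge0$. Then

$$b_j=e_j+2e_{j-1},\qquad\pi_j\le3\pi_{j-1},\qquad\pi_{j+1}-2\pi_j+\pi_{j-1}\le2\pi_j/m^2.$$

Summation by parts yields

$$\sum_{|j|\le J}\pi_jb_j\le7\sum_{j\in\mathbb Z}\pi_je_j\le\frac{14}{m^2}\sum_{j\in\mathbb Z}\pi_j\phi_j\le\frac{15F(v)}{m^2}.$$

The last step uses (9) for $|j|\le J$. By (10), the other terms total at most $e^{-\Lambda^2+O(\Lambda)}F(v)$. This bounds $\sum N_j$. One round computes the required $\phi_j$, and a second computes the sampled gradients. ∎

### D. Proof of Lemma 5

Throughout a stage, $v\ge e^{-5\Lambda}w_{\rm in}\mathbf 1$, because the product of the earlier factors $1+\bar\alpha$ is at most $\Gamma^2$. Also

$$u_i^*\le\sqrt{2\Delta/\mu}\le e^\Lambda w_{\rm in},\qquad\alpha\le\frac{\rho}{4\sqrt n}=\frac\tau\lambda.$$

Convexity gives $F(v)\le F(w)+F(0)\le U+\Delta$. Write $\mathrm{err}$ for any term bounded by $e^{-\Lambda^2/3+O(\Lambda)}(U+\Delta)$. For large $C_0$, such terms total at most $\mathcal E$.

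*Coordinate step.* By (5), $w_iG_i^2\le-\lambda/8$. Every point of the segment from $w$ to $w'$ is within logarithmic distance $\alpha\sqrt n+\rho/2\le\rho$ of $v$. Lemma 3 gives

$$F(w')\le F(w)-\rho\lambda/16+\mathrm{err}=F(w)-\tau\sqrt n/4+\mathrm{err}.$$

The KL terms do not increase, so (6) and (7) hold.

*Full step.* Fix $u\in\{u^*,0\}$. Put $\eta=\alpha/\tau\le1/\lambda$, $z_i^\circ=z_ie^{A\alpha-l_i}$ and $\bar z_i=\mathbb Ez_i^\circ$.

Since $l_i\ge-1$ and $A\alpha\le0.09$, we have $z'\le3z$. Hence $\|\alpha z'/v\|\le\rho$, and Lemma 3 applies on the segment from $v$ to $w'$. It gives $F(w')\le2F(v)$. Convexity gives $F(v)\le F(w)-\alpha\langle\nabla F(v),v\rangle$. Using $G^2\le G^4$, we obtain

$$\mathbb EF(w')\le F(w)-\alpha\langle\nabla F(v),v\rangle+\alpha\langle G^4,\bar z\rangle+\mathrm{err}.\tag{12}$$

Here replacing $z'$ by $z^\circ$ costs only $\mathrm{err}$, by (10) and $0\le z_i'-z_i^\circ\le z_{\min}$.

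Since $\partial_b\mathrm{KL}(a,b)\le1$,

$$\mathrm{KL}(u_i,z_i')\le\mathrm{KL}(u_i,z_i)+z_i^\circ-z_i+u_i(l_i-A\alpha)+z_{\min}.\tag{13}$$

Lemma 4 gives $\bar z_i\le z_i\exp(A\alpha-\eta w_iG_i^4)$, which rearranges to

$$\eta w_iG_i^4\bar z_i+\bar z_i-z_i\le A\alpha\bar z_i-\mathrm{KL}(\bar z_i,z_i).\tag{14}$$

No coordinate step was taken, so (5) gives $w_iG_i^4\ge-3\lambda/8$. Lemma 4 with $t=8\Lambda^2\eta w_i$, together with $x_+\le e^{8\Lambda^2x}$, shows that $\mathbb E(-1-\eta w_i\widehat G_i^5)_+\le e^{-5\Lambda^2}$. Thus

$$\mathbb El_i\le\eta w_iG_i^5+e^{-5\Lambda^2}.\tag{15}$$

Set

$$k_i=\mathrm{KL}(u_i,z_i')/w_i,\qquad\zeta_i=z_i'/w_i,\qquad\xi_i=(z_i'-u_i)/w_i.$$

Multiply (13) by $\tau/w_i$, sum over $i$, take expectations and add (12). Using (14), (15) and Lemma 2, we get

$$\mathbb E\Big[F(w')+\tau\sum_ik_i\Big]\le V_u+\alpha(c_u-F(v))+\alpha\tau A\sum_i\mathbb E\xi_i-\tau\sum_i\frac{\mathrm{KL}(\bar z_i,z_i)}{w_i}+\mathrm{err}.\tag{16}$$

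It remains to change the weights from $1/w_i$ to $1/w_i'$. Since $\alpha\zeta_i\le1$,

$$\Big(1+\frac\alpha2\Big)\frac{w_i}{w_i'}\le\frac{1+2\alpha}{1+\alpha\zeta_i}\le1+2\alpha-\frac{\alpha\zeta_i}2.\tag{17}$$

We claim that

$$A\xi_i+2k_i-\zeta_ik_i/2\le2(A+2)^2-(\xi_i)_+^2/8.\tag{18}$$

If $z_i'\le u_i$, then $k_i\le-\xi_i\log(u_i/z_i')\le-A\xi_i/2$, because $z_i'\ge z_{\min}$. The left side of (18) is then nonpositive. If $z_i'>u_i$, the identity $\mathrm{KL}(a,b)=\int_a^b(1-a/t)\,dt$ gives $k_i\le\xi_i$ and $\zeta_ik_i\ge\xi_i^2/2$. The left side is then at most $(A+2)\xi_i-\xi_i^2/4$. This proves (18).

Combine (16)–(18) with $F(w')\le2F(v)$ and $2n\tau(A+2)^2=\Delta/32$. The result is

$$\Big(1+\frac\alpha2\Big)\mathbb EV_u'\le V_u+\alpha\Big(c_u+\frac\Delta{32}\Big)-\tau\sum_i\Big[\frac\alpha8\mathbb E(\xi_i)_+^2+\frac{\mathrm{KL}(\bar z_i,z_i)}{w_i}\Big]+\mathrm{err}.$$

For $u=u^*$, this gives (6).

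For $u=0$, each bracket is at least $\alpha(z_i/w_i)^2/32$. If $\bar z_i\ge z_i/2$, this follows from Jensen's inequality. Otherwise it follows from $\mathrm{KL}(\bar z_i,z_i)\ge z_i/7$ and $\alpha z_i/w_i\le1$. Finally,

$$\alpha\|z/w\|^2\ge\tfrac\alpha2\|\mathbf 1+z/w\|^2-\alpha n\ge\rho\sqrt n/8-\alpha n,$$

which gives (7). ∎

### E. Proof of Theorem 1

We show that one stage returns a point of error at most $\Delta/2$ with probability at least $1/2$.

Initially, smoothness, (8) and $\mathbb E\omega=\mathbf 1$ give $F(w)\le(1+2\gamma^2)\Delta$. Hence $U\le2\Delta$. Since $\mathrm{KL}(a,b)/b\le1+(a/b)^2$, also $V\le e^\Lambda\Delta$.

Run the stage without the cap $K_2$. Stop when $\Gamma\ge e^{2\Lambda}$, after $K_1$ iterations, or just before the update of the first inaccurate iteration. At all times $\Gamma\le1.01e^{2\Lambda}$ and $\sum\bar\alpha\le4\log\Gamma\le9\Lambda$.

Since $K_1=e^{O(\Lambda)}$, induction on (7) shows that $\mathbb EU\le20\Lambda\Delta$ at every time of the stopped process. The expected sum of all terms $\mathcal E$ is then at most $\Delta/1000$. For large $C_1$ and $C_0$, we can bound each way of failing:

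- By (7), the expected number of completed iterations is $O(\Lambda\Delta/(\tau\rho\sqrt n))=O(\Lambda^5\sqrt n/\rho)$. So $K_1$ is reached with probability at most $1/20$.
- By Lemma 4 and $F(v)\le U+\Delta$, the expected number of evaluations is $O(K_1(J+\Lambda^5\sqrt n/m^2))$. So $K_2$ is exceeded with probability at most $1/20$.
- An inaccurate iteration occurs with probability at most $2nK_1e^{-\Lambda^2}\le1/20$.

Now multiply (6) by $\Gamma$, use $\Gamma\bar\alpha=2(\Gamma'-\Gamma)$, and sum. At the stopping time,

$$\mathbb E[\Gamma V]\le e^\Lambda\Delta+1.01e^{2\Lambda}\big(\tfrac18+\tfrac1{1000}\big)\Delta\le0.13\,e^{2\Lambda}\Delta.$$

The event that $\Gamma\ge e^{2\Lambda}$ and $V>\Delta/2$ therefore has probability at most $0.26$. The four failure probabilities total less than $1/2$. Outside these events, (9) gives $g(w)\le F(w)\le V\le\Delta/2$.

The initial $\Delta$ lies between $f(x_0)$ and $(L/\mu)f(x_0)$. Each halving fails with probability at most $\vartheta/M$, given that the earlier ones succeeded. This proves the accuracy claim.

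Finally, $1/\rho=O(\kappa^{3/2}m\Lambda^4)$. A stage uses at most $2K_1$ rounds and $K_2$ evaluations, which gives (3). Each sample and each update takes $O(p)$ further operations. ∎

### F. Proof of Theorem 2

The notation here is independent of the preceding proofs. We hide a sequence of random blocks behind increasing offsets, an idea due to Nemirovski [21]. We may assume $T\ge1$. Then $qT\le p/2$ and $\beta:=4T/p\le1$.

*Construction.* Define

$$s(a)=\log(1+e^a),\qquad y(a)=(1+s(a))^{1-1/r},$$

$$\psi(a)=\beta(2a-y(a))+3s(-a)+\mu a^2/2.$$

Write $y_i=y(x_i)$ and $\bar y=(4/p)\sum_iy_i$. Choose disjoint sets $B_1,\dots,B_T\subset\{1,\dots,p\}$ of size $q$ uniformly at random. For $i\in B_k$, put

$$o_i=k-1,\qquad\theta_i=(t-o_i\bar y)_+/y_i.$$

Outside the blocks, put $o_i=\theta_i=0$. Set

$$f(x)=\min_{t\in\mathbb R}\Big\{-t+\sum_iy_i\theta_i^{r+1}\Big\}+\sum_i\psi(x_i).$$

The minimizing $t$ is the unique solution of

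$$(r+1)\sum_i\theta_i^r=1.\tag{19}$$

The second derivative in $t$ is positive there. By the implicit function theorem, $f$ is twice continuously differentiable.

*The assumptions hold.* For a direction $\dot x$, put $\dot y_i=y'(x_i)\dot x_i$ and $\dot{\bar y}=(4/p)\sum_i\dot y_i$. Differentiation gives

$$\dot x^T\nabla^2f\,\dot x=\min_{\dot t}\sum_ic_i(\dot t-o_i\dot{\bar y}-\theta_i\dot y_i)^2+\sum_iS_i\dot x_i^2,\tag{20}$$

where

$$c_i=\frac{r(r+1)\theta_i^{r-1}}{y_i},\qquad S_i=\mu+3s''(x_i)-\nu_iy''(x_i),$$

$$\nu_i=\beta+r\theta_i^{r+1}+\frac4p\sum_ko_k(r+1)\theta_k^r.$$

By (19), $\beta+r\theta_i^{r+1}\le\nu_i\le3$. Moreover,

$$y''=(1-1/r)(1+s)^{-1/r}s''-\frac{(y')^2}{(r-1)y}.$$

Since $0\le s''\le1/4$, $0\le y'\le1$ and $y\ge1$, it follows that

$$\mu+\frac{\nu_iy'(x_i)^2}{ry_i}\le S_i\le3.\tag{21}$$

To bound the minimum in (20), take $\dot t=o^*\dot{\bar y}$, where $o^*$ is the largest $o_i$ with $\theta_i>0$. Whenever $\theta_i>0$, we have $0\le(o^*-o_i)\bar y\le\theta_iy_i$. By (19),

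$$\sum_ic_i(o^*-o_i)^2\le Tr/\bar y.$$

Cauchy–Schwarz gives $\dot{\bar y}^2/\bar y\le(4/p)\sum_i\dot y_i^2/y_i$. The minimum in (20) is therefore at most

$$\sum_i\big(2r\beta+2r(r+1)\theta_i^{r+1}\big)\frac{\dot y_i^2}{y_i}\le2(r+1)\sum_i\frac{\nu_i\dot y_i^2}{y_i}\le2r(r+1)\sum_iS_i\dot x_i^2.$$

Thus (2) holds with $\kappa=3r^2\ge1+2r(r+1)$. By (21), Assumption 1 holds with $L=9r^2$.

*Each round reveals at most one block.* Say that $B_k$ *catches* $x$ if $y_i\le\bar y$ for some $i\in B_k$. By (19), $\theta_i<1$, so in this case $t<k\bar y$. Near $x$, the function $f$ then equals the function $f_k$ defined with only $B_1,\dots,B_k$.

Consider a modified run in which round $k$ is answered using $f_k$. Treat the output as a query in round $T$. The queries of round $k$ depend only on $B_1,\dots,B_{k-1}$ and the method's randomness.

At any point, fewer than $p/4$ coordinates have $y_i>\bar y$. Each element of $B_k$ is drawn from at least $p/2$ remaining coordinates. So $B_k$ fails to catch a given round-$k$ query with probability at most $2^{-q}$. With probability at least $1-QT2^{-q}\ge3/4$, every query is caught by the block of its round. On this event the modified and true runs coincide, and the output satisfies $t<T\bar y$.

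*The output is suboptimal.* On this event, use $y(a)\le1+a+s(-a)$ to get

$$f(x)\ge-T\bar y+\sum_i\psi(x_i)\ge\sum_i\big[2\beta(x_i-y_i)+3s(-x_i)\big]\ge-8T.$$

For comparison, take $x_i=p$ on the blocks, $x_i=\log p$ elsewhere, and $t=p^{1-2/r}$. Then $\theta_i\le p^{-1/r}$, so $\sum_iy_i\theta_i^{r+1}\le qTt/p\le t/2$. Since $\psi(a)\le2\beta a+3e^{-a}+\mu a^2/2$,

$$f(x^*)\le-\tfrac12p^{1-2/r}+8qT^2+8T\log p+4.$$

Here $8qT^2\le p^{1-2/r}/8$. For large $p$, also $8T\log p+8T+4\le p^{1-2/r}/8$. Hence

$$f(x)-f(x^*)\ge p^{1-2/r}/4.$$

Finally, $f(0)\le3p\log2$, so $f(0)-f(x)\le3p$. Therefore

$$f(0)-f(x^*)\le13p^{2/r}\,(f(x)-f(x^*)).$$

Averaging over the blocks gives a fixed $f$ for which this holds with probability at least $3/4$. ∎
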